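# The logarithmic cost of global accuracy for Heaviside neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonzero Schwartz function $f$ of $d\ge2$ variables is approximated in mean absolute error by one-hidden-layer networks with $n$ Heaviside perceptrons. If the input density is bounded below by a power of $1+|x|$, the least error has exact order $(\log n)/n$, with no restriction on the weights. A trapezoidal rule for the Heaviside integral formula attains this order. For Gaussian inputs, with a sufficiently large fixed bound on the sum of the absolute output weights, the exact order is $(\log\log n)/n$. Both results come from a sharp trade-off. Among networks with error at most $\eta$ in a power-weighted norm on $\mathbb R^d$, the least error on a ball where $f$ is not a polynomial has order $\log(1/\eta)/n$. Here $\eta$ is small but at least a constant multiple of $(\log n)/n$.

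**Keywords:** One-hidden-layer network, Heaviside function, integral formula, trapezoidal rule, rate of approximation, lower bound, weak-type inequality.

## 1 Introduction

A smooth, rapidly decreasing function on $\mathbb R^d$ has a representation

$$f(x)=\int_{S^{d-1}\times\mathbb R}W_f(e,b)\,\vartheta(e\cdot x+b)\,de\,db,$$

where $\vartheta$ is the Heaviside function (Ito [9]; Kůrková, Kainen and Kreinovich [12]; Kainen, Kůrková and Vogt [10], [11]). The authors of [10] regarded a finite network as a quadrature of this integral, and proposed comparing finite networks with it. The formula is exact at every point of $\mathbb R^d$. We ask how much of this global validity $n$ hidden units can retain, and whether quadrature is a good way to choose them.

Most known rates concern a bounded domain. For functions of bounded variation with respect to half-spaces, Barron's $\mathcal L_2$ rate $n^{-1/2}$ [2] was improved to $n^{-1/2-1/(2d)}$ by Makovoz [13]. This exponent is sharp for the class (Siegel and Xu [16]). Recent discretizations of Radon-type formulas are given by He and Tian [8] and by Fu and Wang [7]. For very smooth functions, Siegel and Xu [15] obtained the order $1/n$ up to a logarithm. Nothing better than $1/n$ is possible, because a network has at most $n$ jumps along a line. As far as we know, no published lower bound for the mean absolute error, with unrestricted weights, improves on this count of jumps for a fixed smooth function.

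We show that the count ceases to be sharp when the network must also be reasonably accurate far from the origin. Each halving of the permitted global error adds a term of order $1/n$ to the least possible *local* error (Theorem 1). This determines the exact order of approximation of every nonzero Schwartz function for power-tailed inputs, and, under a bound on the output weights, for Gaussian inputs (Theorem 2). For power-tailed inputs, no choice of hidden units and real output weights improves on the order of the trapezoidal rule (Theorem 3).

The closest earlier work concerns the $\mathcal L_1$ discrepancy of equally weighted points with respect to half-spaces. Beck and Chen [3] and Chen and Travaglini [5] obtained polylogarithmic upper bounds for it from lattices, and our analysis of the trapezoidal rule follows their Fourier method. Those papers give upper bounds only.

Our lower bound must allow output weights of any sign and size. It tests the network against bump functions on cells of the parameter space that contain no hidden unit, a device going back to Roth [14] and Bakhvalov [1] (see Chen [4] for arbitrary weights). We use cells of many shapes and orientations, and prove a weak-type inequality showing that the contributions of different shapes add up. Its dyadic ingredient is in the spirit of Cohen, Dahmen, Daubechies and DeVore [6].

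## 2 Preliminaries

### 2.1 Networks and error norms

Let $\vartheta(r)=1$ for $r\ge0$ and $\vartheta(r)=0$ for $r<0$. We denote by $\operatorname{span}_nH_d$ the set of functions

$$g(x)=\sum_{i=1}^n w_i\,\vartheta(v_i\cdot x+b_i),\qquad v_i\in\mathbb R^d,\quad b_i,w_i\in\mathbb R,$$

on $\mathbb R^d$. Those having such a representation with $\sum|w_i|\le M$ form the set $\operatorname{span}_n^MH_d$.

Put $\langle x\rangle=(1+|x|^2)^{1/2}$. For a ball $B$ and $s\ge d+1$, the *local* and *global* norms are

$$\|\psi\|_B=\int_B|\psi|\,dx,\qquad \|\psi\|_{(s)}=\int_{\mathbb R^d}|\psi(x)|\langle x\rangle^{-s}dx.$$

The map $x\mapsto(x,1)/\langle x\rangle$ carries $\langle x\rangle^{-d-1}dx$ to surface measure on the upper half of $S^d$.

For a Borel probability measure $\mu$ on $\mathbb R^d$, let $e_n(f,\mu)$ and $e_n^M(f,\mu)$ be the distances in $\mathcal L_1(\mu)$ from $f$ to $\operatorname{span}_nH_d$ and to $\operatorname{span}_n^MH_d$.

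We write $(\psi_1,\psi_2)=\int\psi_1\psi_2$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Test functions are smooth and compactly supported. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to constant factors. These factors never depend on $n$, on the network, or on the scales under consideration. Throughout, $d\ge2$.

### 2.2 A homogeneous form of the integral formula

We need the formula in several coordinate systems, so we extend its weight function homogeneously. For a real Schwartz function $f$ and $v\ne0$, define

$$W_f(v,b)=\frac1{2(2\pi)^d}\int_{\mathbb R}i\kappa|\kappa|^{d-1}\hat f(\kappa v)e^{-i\kappa b}\,d\kappa. \tag{1}$$

The next statement is a version of the Radon inversion formula.

**Proposition 1** *The function $W_f$ extends to a smooth real function on $\mathbb R^{d+1}\setminus\{0\}$, homogeneous of degree $-d-1$. For $v\neq0$ we have $\int W_f(v,b)\,db=0$. For every $x=(x',x_d)$ and either choice of sign,*

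$$\begin{aligned}f(x)&=\int_{S^{d-1}\times\mathbb R}W_f(e,b)\,\vartheta(e\cdot x+b)\,de\,db\\&=2\int_{\mathbb R^{d-1}\times\mathbb R}W_f(v',\pm1,b)\,\vartheta(v'\cdot x'\pm x_d+b)\,dv'\,db.\end{aligned} \tag{2}$$

**Proof.** Reality, homogeneity and smoothness for $v\ne0$ follow from (1). To treat $v=0$, split the integral with a test function equal to $1$ near $\kappa=0$. The part near $\kappa=0$ is smooth in $(v,b)$. The amplitude $a(\kappa,v)$ of the other part satisfies

$$|\partial_\kappa^j\partial_v^\alpha a|\lesssim\langle\kappa\rangle^{d+|\alpha|-j}$$

uniformly in $v$. Repeated integration by parts therefore gives a smooth extension wherever $b\ne0$.

By homogeneity, the integrals in (2) converge absolutely. For $v\ne0$, the function

$$A(v,b)=(2\pi)^{-d}\int|\kappa|^{d-1}\hat f(\kappa v)e^{-i\kappa b}d\kappa$$

tends to $0$ as $b\to\pm\infty$, and $\partial_bA=-2W_f$. Hence $\int W_f\,db=0$ and

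$$2\int W_f(v,b)\vartheta(v\cdot x+b)\,db=A(v,-v\cdot x).$$

Integrate this over $v\in S^{d-1}$, or over $v=(v',\pm1)$, and substitute $\xi=\kappa v$. Fourier inversion gives $2f(x)$ in the first case and $f(x)$ in the second. □

## 3 Exact orders of approximation by Heaviside perceptron networks

### 3.1 The Trade-off theorem

Our main result describes the least local error that is compatible with a prescribed global error.

**Theorem 1** *Let $d\ge2$ and $s\ge d+1$. Let $B\subset\mathbb R^d$ be an open ball, and let $f$ be a Schwartz function whose restriction to $B$ is not a polynomial. There are positive constants $c,C,\eta_0$, depending only on $f$, $B$ and $s$, such that the following hold for all $n\ge2$.*

*(i) If $1/n\le\eta\le\eta_0$, then every $g\in\operatorname{span}_nH_d$ with $\|f-g\|_{(s)}\le\eta$ satisfies*

$$\|f-g\|_B\ \ge\ c\,\frac{\log(1/\eta)}n.$$

*(ii) If $C(\log n)/n\le\eta\le\eta_0$, then some $g\in\operatorname{span}^C_nH_d$ satisfies*

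$$\|f-g\|_{(s)}\le\eta\qquad\text{and}\qquad\|f-g\|_B\ \le\ C\,\frac{\log(1/\eta)}n.$$

The tail of an input distribution imposes a global constraint of this kind, which leads to exact orders.

**Theorem 2** *Let $d\ge2$ and let $f$ be a nonzero Schwartz function on $\mathbb R^d$.*

*(i) For every Borel probability measure $\mu$ and $n\ge2$, we have $e_n(f,\mu)\le C(\log n)/n$, where $C$ depends only on $f$. If $\mu$ has a density that is at least $c_0\langle x\rangle^{-s}$ for some $c_0,s>0$, then for all large $n$*

$$e_n(f,\mu)\asymp\frac{\log n}n.$$

*(ii) Let $\mu$ have density proportional to $\exp(-|x|^\beta)$, where $\beta>0$. There is $M_0$, depending only on $f$, such that for each fixed $A>0$, all large $n$ and $M_0\le M\le(\log n)^A$,*

$$e_n^M(f,\mu)\asymp\frac{\log\log n}n.$$

*The implied constants depend only on $f$, $\mu$ and, in (ii), $A$.*

The order in (i) is attained by an explicit network. Fix a test function $\chi$ on $(1/2,1)$ with $\int\chi(r)\,dr/r=1$.

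**Theorem 3** *Let $d\ge2$, let $f$ be a Schwartz function on $\mathbb R^d$, and let $Q\ge2$ be an integer. The network*

$$g_Q(x)=\sum_{(v,b)\in\mathbb Z^{d+1}\setminus\{0\}}\chi\!\left(\frac{|(v,b)|}Q\right)W_f(v,b)\,\vartheta(v\cdot x+b)$$

*has at most $(3Q)^{d+1}$ units, and*

$$\|f-g_Q\|_{(d+1)}\le C\,Q^{-d-1}\log Q.$$

*For every Borel probability measure $\mu$, the same bound holds in $\mathcal L_1(\mu)$ when $\mathbb Z^{d+1}$ is replaced by a suitable rotated copy. The constant $C$ depends only on $f$ and $\chi$.*

Thus a single sequence of networks, with integer input weights and biases, has optimal order for all Student distributions with at least one degree of freedom.

For comparison, the order on a bounded domain is $1/n$. We claim no novelty for this elementary fact (compare [15]), but we shall use the following form of it.

**Proposition 2** *Let $\psi$ be smooth on $[-2R,2R]^d$, and put $M=\max_{|\alpha|\le2d+3}R^{|\alpha|}\sup|\partial^\alpha\psi|$. For each $n\ge1$, some $g\in\operatorname{span}_n^{CM}H_d$ satisfies $|\psi-g|\le CM/n$ on $[-R,R]^d$, where $C$ depends only on $d$. If $\psi$ is nonconstant on a ball $B$ in this cube, then $\|\psi-g\|_B\gtrsim1/n$ for all $g\in\operatorname{span}_nH_d$.*

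**Proof.** By scaling, let $R=1$. After multiplication by a cutoff function, $\psi$ agrees on $[-1,1]^d$ with a series

$$\sum_{j\in\mathbb Z^d}\operatorname{Re}\big(a_je^{i\pi j\cdot x/2}\big),\qquad |a_j|\lesssim M\langle j\rangle^{-2d-3}.$$

On the cube, the $j$-th term is a function of $j\cdot x$ whose supremum and variation are $\lesssim\langle j\rangle|a_j|$. A step function using $n_j\ge0$ perceptrons approximates it within $C\langle j\rangle|a_j|/(n_j+1)$, with absolute output weights summing to at most $C\langle j\rangle|a_j|$. Take $n_j=\lfloor cn\langle j\rangle^{-d-1}\rfloor$, with $c$ so small that $\sum n_j\le n$, and add the errors.

For the lower bound, choose a small cube in $B$ on which some partial derivative of $\psi$ stays away from zero. On each segment in that direction, $g$ is constant on at most $n+1$ intervals. The error along the segment is at least a constant times the sum of their squared lengths, and this sum is $\gtrsim1/n$. □

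### 3.2 An integral operator and a weak-type inequality

Write inputs as $x=(t,u)\in\mathbb R^{d-1}\times\mathbb R$. For $p=(q,y)\in\mathbb R^{d-1}\times\mathbb R$, let

$$\vartheta_p(x)=\vartheta(u-y-t\cdot q).$$

Every perceptron either is independent of $u$, or equals $\vartheta_p$ or $1-\vartheta_p$ almost everywhere for some $p$. In the latter case we call $p$ its *node*. By (2),

$$f(x)=\int\rho(p)\vartheta_p(x)\,dp,\qquad \rho(q,y)=2W_f(-q,1,-y), \tag{3}$$

and $\rho$ is smooth and integrable.

Now exchange the roles of input and parameter. For a test function $\Phi$ of $p$, define

$$K\Phi(t,u)=2W_\Phi(-t,-1,u)=-\frac1{(2\pi)^d}\int i\kappa|\kappa|^{d-1}\hat\Phi(\kappa t,\kappa)e^{i\kappa u}d\kappa. \tag{4}$$

Proposition 1 gives $(K\Phi,\vartheta_p)=\Phi(p)$ and $\int K\Phi(t,u)\,du=0$. By homogeneity,

$$|\partial_u^jK\Phi(x)|\le C_{\Phi,j}\langle x\rangle^{-d-1-j}. \tag{5}$$

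Consequently,

$$(K\Phi,f)=\int\Phi\rho,\qquad (K\Phi,g)=0\ \text{ if }\Phi\text{ vanishes at all nodes of }g. \tag{6}$$

The second identity holds whatever the output weights of $g$ may be. Differentiating (4), we also obtain

$$\partial_uK\Phi=K(\partial_y\Phi),\qquad\partial_{t_i}K\Phi=-K(q_i\partial_y\Phi). \tag{7}$$

**Cells.** Let $\delta\le1/(2d)$ and $\tau>0$ be integer powers of $2$. For a power of two $\ell$, put

$$h=\tau/\ell^{d-1},\qquad J=h/\ell=\tau/\ell^d.$$

Call $\ell$ *admissible* if $\ell\le\delta$ and $J\le\delta$. Since $d\ge2$, different values of $\ell$ give different values of $h$.

For admissible $\ell$, choose $t_0\in J\mathbb Z^{d-1}$, $q_0\in\ell\mathbb Z^{d-1}$ and $u_0\in h\mathbb Z$, all with coordinates in $[-\delta,\delta)$. These data label the *cell*

$$P=\{(q,y):\ q-q_0\in[0,\ell)^{d-1},\ \ y+t_0\cdot q-u_0\in[0,h)\}.$$

We call $\ell$ its *length* and $t_0$ its *slope*. Every cell has volume $\tau$ and lies in $[-2\delta,2\delta]^d$. For each length there are $(2\delta/J)^{d-1}$ slopes. For each length and slope there are $(2\delta)^d/\tau$ cells, and they are pairwise disjoint. We assign to each cell the *mass*

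$$m_P=J^{d-1}\tau^2.$$

Fix a nonnegative test function $\varphi$ on $(0,1)^d$ with integral $1$, and put

$$\Phi_P(q,y)=\varphi\Big(\frac{q-q_0}\ell,\frac{y+t_0\cdot q-u_0}h\Big),\qquad K_P=K\Phi_P.$$

Then

$$\hat\Phi_P(\xi,\kappa)=\tau\, e^{-i(\xi\cdot q_0+\kappa(u_0-t_0\cdot q_0))}\,\hat\varphi(\ell(\xi-\kappa t_0),h\kappa).$$

Substituting in (4) gives

$$K_P(x)=\frac{(K\varphi)(Z_P(x))}{J^{d-1}h},\qquad Z_P(t,u)=\Big(\frac{t-t_0}J,\frac{u-u_0-(t-t_0)\cdot q_0}h\Big). \tag{8}$$

**Lemma 1** *Let $U\in\mathcal L_1(\mathbb R^d)$ and $0<\gamma<1$. For a dyadic cube $I$ of side $h_I$, put $a_I=h_I^{-d-1}\int_I|U|$. Then*

$$\sum_Ih_I^{d+1}\min(a_I^2,a_I^\gamma)\le C_\gamma\|U\|_1,$$

*where the sum runs over all dyadic cubes.*

**Proof.** Let $\lambda>0$. Each cube with $a_I>\lambda$ lies in a maximal such cube. The maximal ones are disjoint, and each satisfies $h_I^{d+1}<\lambda^{-1}\int_I|U|$. The sum of $h_{I'}^{d+1}$ over all dyadic $I'\subset I$ equals $2h_I^{d+1}$. Hence

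$$\sum_{a_I>\lambda}h_I^{d+1}\le2\|U\|_1/\lambda.$$

Group the cubes according to $2^i<a_I\le2^{i+1}$, and sum over $i\in\mathbb Z$. □

The next lemma is the heart of the lower bound. Its constant does not depend on the number of lengths.

**Lemma 2** *For $U\in\mathcal L_1(\mathbb R^d)$ and $\lambda>0$,*

$$\sum_{P:\ |(K_P,U)|>\lambda\tau}m_P\ \le\ C\|U\|_1.$$

*The sum runs over cells of all admissible lengths, and $C$ depends only on $d$, $\varphi$ and $\lambda$.*

**Proof.** Fix $\gamma$ with $d/(d+1)<\gamma<1$, and fix an admissible $\ell$. Until the last step, $P$ runs over cells of length $\ell$ and $I$ over dyadic cubes of side $h$. Write $U=U'+U''$, where $U'$ is the restriction of $U$ to the cubes with $a_I\le1$. We prove the two estimates

$$\sum_Pm_P\Big|\frac{(K_P,U'')}\tau\Big|^\gamma\lesssim h^{d+1}\sum_{a_I>1}a_I^\gamma, \tag{9}$$

$$\sum_Pm_P\Big|\frac{(K_P,U')}\tau\Big|^2\lesssim h^{d+1}\sum_{a_I\le1}a_I^2. \tag{10}$$

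*Proof of (9).* Let $x_I$ be the center of $I$. The map $Z_P$ varies by $O(1)$ on $I$, and $J^{d-1}h\tau=h^{d+1}$. So (5) and (8) give

$$|(K_P,U1_I)|/\tau\lesssim a_I\langle Z_P(x_I)\rangle^{-d-1}.$$

Fix $q_0$. As $t_0$ varies, the first component of $Z_P(x_I)$ runs through part of a translate of $\mathbb Z^{d-1}$. For each $t_0$, as $u_0$ varies, the last component runs through part of a translate of $\mathbb Z$. Since $(d+1)\gamma>d$, it follows that

$$\sum_{t_0,u_0}\langle Z_P(x_I)\rangle^{-(d+1)\gamma}\lesssim1.$$

There are at most $\ell^{1-d}$ values of $q_0$, and $m_P\ell^{1-d}=h^{d+1}$. Subadditivity of $r\mapsto r^\gamma$ now yields (9).

*Proof of (10).* Let $b_P$ be real numbers and put $G=\sum_Pb_PK_P$. We first show that for $|\alpha|\le d$,

$$\|h^{|\alpha|}\partial^\alpha G\|_2^2\lesssim h^{-d-1}\tau\sum_Pb_P^2. \tag{11}$$

Write $\alpha=(\alpha',\alpha_d)$. By (7), $h^{|\alpha|}\partial^\alpha G=\pm\sum_{t_0}K\Psi_{t_0}$, where

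$$\Psi_{t_0}=q^{\alpha'}(h\partial_y)^{|\alpha|}\sum_{P\text{ of slope }t_0}b_P\Phi_P.$$

The sum $\sum_{t_0}\langle(t-t_0)/J\rangle^{-d-1}$ is bounded. By the Cauchy–Schwarz inequality, the left side of (11) is therefore at most a constant times

$$\sum_{t_0}\int\Big\langle\frac{t-t_0}J\Big\rangle^{d+1}|K\Psi_{t_0}(t,u)|^2\,dt\,du.$$

Apply Plancherel's theorem in $u$ to (4), and substitute $\xi=\kappa t$. The term with slope $t_0$ becomes a constant multiple of

$$h^{-d-1}\int\big(\ell^2|\xi-\kappa t_0|^2+h^2\kappa^2\big)^{(d+1)/2}|\hat\Psi_{t_0}(\xi,\kappa)|^2\,d\xi\,d\kappa.$$

Let $\tilde\Psi$ be $\Psi_{t_0}$ expressed in the variables $(q/\ell,(y+t_0\cdot q)/h)$. The last expression equals

$$h^{-d-1}\tau\int|\zeta|^{d+1}\,\big|\hat{\tilde\Psi}(\zeta)\big|^2d\zeta.$$

The function $\tilde\Psi$ is a sum of functions supported in disjoint unit cubes, one for each $P$ of slope $t_0$. Their derivatives of order at most $d+1$ are $\lesssim|b_P|$. Thus the integral is $\lesssim\sum b_P^2$, summed over that slope. Summing over the slopes proves (11).

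The Sobolev inequality on each cube $I$, together with (11), gives

$$h^{d+1}\sum_I\sup_I|G|^2\lesssim h\sum_{|\alpha|\le d}\|h^{|\alpha|}\partial^\alpha G\|_2^2\lesssim h^{-d}\tau\sum_Pb_P^2=J^{1-d}\sum_Pb_P^2.$$

Therefore

$$|(G,U')|\le\sum_{a_I\le1}h^{d+1}a_I\sup_I|G|\lesssim\Big(h^{d+1}\sum_{a_I\le1}a_I^2\Big)^{1/2}\Big(J^{1-d}\sum_Pb_P^2\Big)^{1/2}.$$

The choice $b_P=(K_P,U')$ proves (10).

*Conclusion.* If $|(K_P,U)|>\lambda\tau$, then $|(K_P,U')|$ or $|(K_P,U'')|$ exceeds $\lambda\tau/2$. By (9), (10) and Chebyshev's inequality, the cells of length $\ell$ with this property have total mass

$$\lesssim h^{d+1}\sum_I\min(a_I^2,a_I^\gamma).$$

Different lengths correspond to different generations of dyadic cubes. Summing over $\ell$ and applying Lemma 1 completes the proof. □

### 3.3 The lower bound

**Proof of Theorem 1(i).** Increasing $s$ weakens the hypothesis, so we may assume that $s=d+1+k$ with an integer $k\ge0$.

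*Step 1: choice of coordinates.* By (2),

$$\nabla f(x)=\int_{S^{d-1}}W_f(e,-e\cdot x)\,e\,de.$$

Suppose that $\partial_b^kW_f(e,b)=0$ whenever the hyperplane $e\cdot x+b=0$ meets $B$. Then all derivatives of $f$ of order $k+1$ vanish on $B$, contrary to the hypothesis. So $\partial_b^kW_f(e,b)\ne0$ for some hyperplane that meets $B$.

Formula (1) is covariant under rigid motions. These preserve $\operatorname{span}_nH_d$, and a fixed one changes $\|\cdot\|_{(s)}$ by at most a constant factor. We may thus assume that $0\in B$, that the hyperplane is $u=0$, and that $\|f-g\|_{(s)}\lesssim\eta$. Then $\partial_y^k\rho(0)\ne0$ in (3).

Choose a power of two $\delta\le1/(2d)$ such that the cube $[-3\delta,3\delta]^d$ lies in $B$ and $\partial_y^k\rho$ has no zero on this cube.

*Step 2: empty cells.* Let $D$ be the forward difference with step $\delta/(k+1)$ in the last variable. The function $D^kf$ has the representation (3) with weight $D^k\rho$. By the mean value theorem, $D^k\rho$ has constant sign on $[-2\delta,2\delta]^d$, and $|D^k\rho|\ge c_1>0$ there.

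The network $D^kg$ has at most $N=(k+1)n$ nodes. Choose the power of two $\tau$ so that

$$2N\le(2\delta)^d/\tau<4N.$$

Then $\tau\asymp1/n$. Call a cell *empty* if it contains no node of $D^kg$. For each admissible length and each slope, at least half of the cells are empty. Hence, for each admissible $\ell$,

$$\sum_{P\text{ empty, of length }\ell}m_P\ \ge\ \tfrac12(2\delta)^{2d-1}\tau\ \gtrsim\ \frac1n. \tag{12}$$

By (6), every empty cell satisfies

$$|(K_P,D^k(f-g))|=\Big|\int\Phi_PD^k\rho\Big|\ge c_1\tau. \tag{13}$$

*Step 3: the contribution from outside $B$.* Write $D^k(f-g)=U+V$, where

$$U=D^k\big((f-g)1_B\big),\qquad V=D^k\big((f-g)1_{\mathbb R^d\setminus B}\big).$$

Moving the differences onto $K_P$ gives

$$|(K_P,V)|\le\int_{\mathbb R^d\setminus B}|f-g|(t,u)\,\sup_{0\le r\le\delta}|\partial_u^kK_P(t,u-r)|\,dt\,du.$$

Let $x=(t,u)\notin B$ and $x'=(t,u-r)$ with $0\le r\le\delta$. Since $x$ lies outside $[-3\delta,3\delta]^d$, we have $|x'-(t_0,u_0)|\gtrsim\langle x\rangle$. Since $h\le J$, we also have $|x'-(t_0,u_0)|\lesssim J|Z_P(x')|$. Thus (5) and (8) imply

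$$|\partial_u^kK_P(x')|\lesssim J^{1-d}h^{-1-k}\Big(\frac J{\langle x\rangle}\Big)^s=\tau\ell^{-s}\langle x\rangle^{-s}.$$

It follows that

$$|(K_P,V)|\le C_1\tau\ell^{-s}\eta. \tag{14}$$

*Step 4: summation over lengths.* Consider the powers of two $\ell$ with

$$(C_2\eta)^{1/s}\le\ell\le\delta,$$

where $C_2$ is a large constant. Since $\tau\lesssim1/n\le\eta$, we have $J=\tau\ell^{-d}\lesssim\eta\ell^{-s}\le1/C_2$. So all these lengths are admissible when $C_2$ is large enough. If also $C_2>2C_1/c_1$, then (13) and (14) show that every empty cell of such a length satisfies

$$|(K_P,U)|>c_1\tau/2.$$

For $\eta_0$ small enough, the number of these lengths is $\gtrsim\log(1/\eta)$. By (12) and Lemma 2,

$$\frac{\log(1/\eta)}n\lesssim\|U\|_1\le2^k\|f-g\|_B.\qquad\square$$

### 3.4 Quadrature of the integral formula

For $a=(v,b)\in\mathbb R^{d+1}$, put $F(a)=\chi(|a|)W_f(a)$. This is a test function supported in $1/2<|a|<1$. Substituting $a=r(e,b')$ with $r>0$ and $e\in S^{d-1}$, and using homogeneity and (2), we get

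$$f(x)=\int_{\mathbb R^{d+1}}F(v,b)\,\vartheta(v\cdot x+b)\,dv\,db. \tag{15}$$

For integers $2\le Q\le L$, apply the trapezoidal rule first in $v$ and then in $b$:

$$f_Q(x)=\frac1{Q^d}\sum_{v\in\mathbb Z^d/Q}\int F(v,b)\,\vartheta(v\cdot x+b)\,db,$$

$$g_{Q,L}(x)=\frac1{Q^dL}\sum_{v\in\mathbb Z^d/Q}\ \sum_{b\in\mathbb Z/L}F(v,b)\,\vartheta(v\cdot x+b).$$

The network $g_{Q,L}$ has at most $3^{d+1}Q^dL$ units, and its absolute output weights sum to at most $3^{d+1}\sup|F|$. By homogeneity, $g_{Q,Q}=g_Q$.

**Lemma 3** *We have*

$$\|g_{Q,L}-f_Q\|_{(d+1)}\lesssim\frac{\log Q}{Q^dL},\qquad\|f_Q-f\|_{(d+1)}\lesssim Q^{-d-1}.$$

**Proof.** Put $z=(x,1)/\langle x\rangle$, so that $\vartheta(v\cdot x+b)=\vartheta(a\cdot z)$. It suffices to estimate integrals over $z\in S^d$.

Let $\varepsilon=1/(Q^dL)$ and $\vartheta_\varepsilon(r)=\vartheta_1(r/\varepsilon)$, where $\vartheta_1$ is smooth, nondecreasing and equal to $\vartheta$ outside $[-1,1]$. For $|a|\ge1/2$,

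$$\int_{S^d}|\vartheta-\vartheta_\varepsilon|(a\cdot z)\,dz\lesssim\varepsilon. \tag{16}$$

Replacing $\vartheta$ by $\vartheta_\varepsilon$ therefore changes each of $f$, $f_Q$ and $g_{Q,L}$ by $O(\varepsilon)$ in norm. This is within both asserted bounds.

Let $F_z(a)=F(a)\vartheta_\varepsilon(a\cdot z)$, and write $\zeta=\zeta_1z+\zeta_\perp$ with $\zeta_\perp\perp z$. Derivatives orthogonal to $z$ act only on $F$. One derivative along $z$ has $\mathcal L_1$ norm $O(1)$, and two have norm $O(1/\varepsilon)$, also after any fixed number of orthogonal derivatives. Integration by parts gives

$$|\hat F_z(\zeta)|\lesssim\langle\zeta_\perp\rangle^{-d-3}\langle\zeta_1\rangle^{-1}\langle\varepsilon\zeta_1\rangle^{-1}\lesssim\langle\zeta_\perp\rangle^{-d-1}\langle\zeta\rangle^{-1}\langle\varepsilon\zeta\rangle^{-1}. \tag{17}$$

Since $\int_{S^d}\langle\zeta_\perp\rangle^{-d-1}dz\lesssim\langle\zeta\rangle^{-d}$, we obtain

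$$\int_{S^d}|\hat F_z(\zeta)|\,dz\lesssim\langle\zeta\rangle^{-d-1}\langle\varepsilon\zeta\rangle^{-1}. \tag{18}$$

By Poisson summation, the smoothed $g_{Q,L}-f_Q$ is the sum of $\hat F_z(2\pi Qi,2\pi Lj)$ over $i\in\mathbb Z^d$ and $j\in\mathbb Z\setminus\{0\}$. As $Q\le L$, its norm is at most a constant times

$$\sum_{j\ne0}\langle\varepsilon Lj\rangle^{-1}\sum_{i\in\mathbb Z^d}(Q|i|+L|j|)^{-d-1}\lesssim\frac1{Q^dL}\sum_{j\ge1}\frac1{j\langle j/Q^d\rangle}\lesssim\frac{\log Q}{Q^dL}.$$

The smoothed $f_Q-f$ is the sum of the terms with $j=0$ and $i\ne0$. Its norm is $\lesssim\sum_{i\ne0}(Q|i|)^{-d-1}\lesssim Q^{-d-1}$. □

**Proof of Theorem 3.** The first assertion is Lemma 3 with $L=Q$.

For the second, fix $x$, and rotate the lattice $\mathbb Z^{d+1}/Q$ by a Haar-distributed rotation $O$. For fixed $a$ and $\zeta$, the vectors $Oa$ and $O\zeta$ are uniformly distributed on spheres. So (16) holds with $\vartheta(Oa\cdot z)$ averaged over $O$, and by (17), the bound (18) holds for the average of $|\hat F_z(O\zeta)|$. Smoothing changes (15) by $O(\varepsilon)$ at each point.

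The same Poisson sum now shows that the expected absolute error at $x$ is $\lesssim Q^{-d-1}\log Q$, uniformly in $x$. Integrate with respect to $\mu$, and choose a rotation whose error does not exceed the mean. □

Taking the step in $b$ much smaller than the step in $v$ gives better accuracy on a prescribed ball.

**Proposition 3** *Let $f$ be a Schwartz function. There are constants $M_0$ and $C$ such that for all $R\ge2$ and $n\ge2$, some $g\in\operatorname{span}_n^{M_0}H_d$ satisfies*

$$\int_{|x|\le R}|f-g|\,\langle x\rangle^{-d-1}dx\le C\,\frac{\log R}n.$$

**Proof.** Let $Q=\lceil R^2\rceil$. If $n<2(3Q)^{d+1}$, then $\log n\lesssim\log R$. In this case use Theorem 3 with the largest lattice parameter that $n$ units allow, or $g=0$ if $n<6^{d+1}$.

Otherwise, put $L=\lfloor n/(2\cdot3^{d+1}Q^d)\rfloor\ge Q$. The network $g_{Q,L}$ has at most $n/2$ units, and Lemma 3 gives

$$\|g_{Q,L}-f_Q\|_{(d+1)}\lesssim(\log R)/n.$$

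It remains to approximate $f-f_Q$. This is the error of the trapezoidal rule in $v$ for

$$\Psi(v,x)=\int_{-v\cdot x}^\infty F(v,b)\,db.$$

The function $\Psi$ is smooth, vanishes for $|v|\ge1$, and satisfies $|\partial_x^\alpha\partial_v^\nu\Psi|\lesssim\langle x\rangle^{|\nu|}$ for all fixed $\alpha,\nu$. Poisson summation in $v$ gives

$$|\partial^\alpha(f-f_Q)(x)|\lesssim(\langle x\rangle/Q)^{2d+3},\qquad|\alpha|\le2d+3.$$

Since $Q\ge R^2$, Proposition 2 applies to $\psi=f-f_Q$ with $M\lesssim1$. It provides a network with $\lfloor n/2\rfloor$ units, a bounded sum of absolute output weights, and error $O(1/n)$ on $[-R,R]^d$. Add this network to $g_{Q,L}$. □

**Proof of Theorem 1(ii).** Apply Proposition 3 with $R=C_3/\eta$. Since $|g|\le M_0$, the region $|x|>R$ contributes $O(1/R)$ to $\|f-g\|_{(s)}$. This is at most $\eta/2$ when $C_3$ is large.

For small $\eta_0$, the ball $B$ lies in $\{|x|\le R\}$, and $\log R\le2\log(1/\eta)\le2\log n$. The region $|x|\le R$ thus contributes $O((\log n)/n)$, which is at most $\eta/2$ when the constant $C$ of the theorem is large. Finally, $\|f-g\|_B\lesssim(\log R)/n\lesssim\log(1/\eta)/n$. □

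### 3.5 Approximation under a given input distribution

**Proof of Theorem 2.** A nonzero Schwartz function is not a polynomial, so there is a ball $B$ on which $f$ is not a polynomial. For the measures in both lower bounds, $\|f-g\|_B\lesssim\|f-g\|_{\mathcal L_1(\mu)}$. In proving those bounds we may assume that $\|f-g\|_{\mathcal L_1(\mu)}\le n^{-1/2}$.

(i) The upper bound follows from Theorem 3. For the lower bound, increase $s$ if necessary so that $s\ge d+1$. Then $\|f-g\|_{(s)}\lesssim n^{-1/2}$. Theorem 1(i), with $\eta$ a constant multiple of $n^{-1/2}$, gives $\|f-g\|_B\gtrsim(\log n)/n$.

(ii) The density of $\mu$ is $\lesssim\langle x\rangle^{-d-1}$, and $\mu\{|x|>R\}\lesssim1/n$ for $R=2+(2\log n)^{1/\beta}$. Proposition 3 with this $R$ gives the upper bound.

For the lower bound, let $g\in\operatorname{span}_n^MH_d$, so that $|g|\le(\log n)^A$. Put $R=(\frac14\log n)^{1/\beta}$, and fix $s\ge d+1$ with $(s-d)/\beta\ge A+1$. The density of $\mu$ is $\gtrsim n^{-1/4}$ on $\{|x|\le R\}$. Hence

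$$\|f-g\|_{(s)}\lesssim n^{1/4}n^{-1/2}+(\log n)^AR^{d-s}\lesssim\frac1{\log n}.$$

Theorem 1(i), with $\eta$ a constant multiple of $1/\log n$, gives $\|f-g\|_B\gtrsim(\log\log n)/n$. □

## 4 Discussion

The results compare quadrature with best approximation in the mean. For power-tailed inputs, the trapezoidal rule is optimal up to a constant factor, for each nonzero Schwartz function separately. On a ball where $f$ is not a polynomial, it loses exactly a factor of order $\log n$ against the best network. This loss is not peculiar to the rule. By Theorem 1(i), it is shared by every sequence of networks that converges to $f$ at a power rate in some norm $\|\cdot\|_{(s)}$. A network can reach the local order $1/n$ only if its global error stays bounded away from zero.

The effect requires at least two variables. For $d=1$, a Schwartz function has bounded variation and can be approximated uniformly on the whole line within $O(1/n)$. In the proof, the difference is that cells of a given volume have only one shape when $d=1$.

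The lower bounds also apply to the gradient error of one-hidden-layer ReLU networks. Each partial derivative of such a network with $n$ units belongs, almost everywhere, to $\operatorname{span}_nH_d$. For instance, with power-tailed inputs and a nonzero Schwartz target, the mean error of the gradient is at least of order $(\log n)/n$.

Our constants depend on $f$ and $d$, and we have not estimated their growth with the dimension. We also leave open the case of Gaussian inputs with *unrestricted* output weights. There Proposition 2 and Theorem 2(ii) place the order between $1/n$ and $(\log\log n)/n$. Any improvement on the upper order would need networks whose absolute output weights have a sum exceeding every fixed power of $\log n$.
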